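\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,a4wide}
\numberwithin{equation}{section}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Controllability without inputs]{Controllability without inputs: an algebraic test for a class of nonlinear spatially invariant equations}
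\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{behaviours, autonomy, controllability, spatially invariant systems, Cauchy--Kovalevskaya equations, $h$-principle}
\subjclass[2020]{Primary 93B05; Secondary 35A02, 35L80, 93C20}

\begin{abstract}
A single equation in Cauchy--Kovalevskaya form, with polynomial coefficients and no input, can have a controllable behaviour. We prove that any two smooth spatially periodic solutions of
$$
w_{tt}-w_{zz}+w_x+t\,w_y=w_tw_z
$$
can be joined, over any time interval, by a third smooth solution. On $\mR^4$, the smooth compactly supported solutions of this equation are uniformly dense in $C_c(\mR^4)$. More generally, we consider $w_{tt}-\operatorname{div}(A\nabla_{\bx}w)+b(t)\cdot\nabla_{\bx}w=q(w_t,\nabla_{\bx}w)$, where $A$ is constant and positive semidefinite, $b$ is real analytic, and $q$ is a quadratic form dominated by the energy density. The smooth periodic behaviour is controllable over every time interval if and only if $q$ changes sign on the characteristic cone and $\rank[A\;\,b(t)\;\,b'(t)]=\rank A+2$ for some $t$. When $\rank[A\;\,b(t)]$ is constant, we also characterize autonomy.
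\end{abstract}

\maketitle

\section{Introduction}

Consider the following equation for a real function $w$ of $(t,\bx)\in\mR\times\mR^d$:
\begin{equation}\label{eq}
\calE(w):=Pw-q(\nabla w)=0,\qquad
P:=\frac{\partial^2}{\partial t^2}-\sum_{j,k=1}^dA_{jk}\frac{\partial^2}{\partial x_j\partial x_k}+b(t)\cdot\nabla_{\bx}.
\end{equation}
Here $\nabla=(\partial_t,\nabla_{\bx})$, and throughout the article we assume:
\begin{itemize}
\item[(H)] $A$ is a constant real symmetric positive semidefinite matrix, $b:\mR\to\mR^d$ is real analytic, and $q$ is a real quadratic form on $\mR^{1+d}$ with $|q(\tau,\xi)|\le C(\tau^2+A\xi\cdot\xi)$.
\end{itemize}
We also write $q(\cdot,\cdot)$ for the symmetric bilinear form of $q$, evaluated on two vectors of $\mR^{1+d}$. By (H), it vanishes if one of them lies in $\{0\}\times\ker A$. The {\em characteristic cone} is
$$
\calC:=\{(\tau,\xi)\in\mR^{1+d}:p(\tau,\xi)=0\},\qquad p(\tau,\xi):=\tau^2-A\xi\cdot\xi .
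$$
Fix any lattice $\Gamma$ of full rank in $\mR^d$, and let $\mT:=\mR^d/\Gamma$. The {\em behaviour} $\fB$ of \eqref{eq} assigns to each open interval $I\subset\mR$ the set
$$
\fB(I):=\{w\in C^\infty(I\times\mT):\calE(w)=0\}.
$$

In Willems' theory \cite{PW}, autonomy and controllability are opposite extremes. The past of an autonomous system fixes its future, while the past of a controllable system puts no constraint on its later future. For linear partial differential equations with constant coefficients these notions were studied in \cite{PS,STW}. For spatially periodic solutions, Sasane \cite{Sas} gave a rank test for autonomy and proposed one for controllability, by treating each Fourier mode separately.

Equation \eqref{eq} is one equation for one unknown, it has analytic coefficients, and the hyperplanes $t=\mathrm{const}$ are noncharacteristic. Every {\em linear} equation with these properties is autonomous, by Holmgren's theorem. The purpose of this article is to show that a quadratic coupling of the Fourier modes can take such an equation all the way to the other extreme, within the class of $C^\infty$ solutions. We also decide exactly when this happens for \eqref{eq}.

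\subsection{Autonomy}

\begin{definition}
We call $\fB$ {\em autonomous} if, for every $I$ and every $t_0\in I$, any two elements of $\fB(I)$ that agree for $t<t_0$ are equal.
\end{definition}

\begin{theorem}\label{thm_aut}
Assume {\rm(H)}, and assume that $\rank[A\;\,b(t)]$ does not depend on $t$. The following are equivalent.
\begin{enumerate}
\item $\fB$ is autonomous.
\item $q$ vanishes on $\calC$, or $\displaystyle\max_{t\in\mR}\rank[A\;\,b(t)\;\,b'(t)]\le\rank A+1$.
\end{enumerate}
\end{theorem}

The vanishing of $q$ on $\calC$ is the null condition of the theory of nonlinear waves \cite{Kla}.

\subsection{Controllability}

\begin{definition}\label{def_con}
We call $\fB$ {\em controllable} if, for every $I$, all $t_0<t_1$ in $I$ and all $w_1,w_2\in\fB(I)$, some $w\in\fB(I)$ equals $w_1$ for $t\le t_0$ and equals $w_2$ for $t\ge t_1$.
\end{definition}

Our main result is the following.

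\begin{theorem}\label{thm_con}
Assume {\rm(H)}. The following are equivalent.
\begin{enumerate}
\item $\fB$ is controllable.
\item $q$ takes both signs on $\calC$, and $\displaystyle\max_{t\in\mR}\rank[A\;\,b(t)\;\,b'(t)]=\rank A+2$.
\end{enumerate}
\end{theorem}

No smallness of $w_1,w_2$ is required. Sufficiency comes from a stronger statement, in which periodicity plays no part. Call a time $t$, or a point with time coordinate $t$, {\em regular} if
$$
\rank[A\;\,b(t)\;\,b'(t)]=\rank A+2.
$$
Let $X$ be $\mR^{1+d}$, or its quotient by a discrete group of translations that leave $b$ invariant, such as $\mR\times\mT$.

\begin{theorem}\label{thm_h}
Assume {\rm(H)}, and let $q$ take both signs on $\calC$. Let $\Omega\subset X$ be open, let $w_0,g\in C^\infty(\Omega)$, and let $U\subset\Omega$ be an open set of regular points containing $\supp(\calE(w_0)-g)$. Then for every $\varepsilon>0$ there is $w\in C^\infty(\Omega)$ with
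$$
\calE(w)=g,\qquad w=w_0\ \text{ outside }U,\qquad |w-w_0|<\varepsilon .
$$
\end{theorem}

Thus, on the regular set, the smooth solutions obey a relative $C^0$-dense $h$-principle in the sense of \cite{Gro}.

\subsection{Bumps}

All three theorems rest on one construction. A {\em bump} is a continuous compactly supported function $h\ge0$ that is smooth on $\{h>0\}$ and satisfies there
$$
|\partial^\alpha\log h|\le C_\alpha(2+|\log h|)^{k_\alpha}\quad\text{for all }\alpha .
$$
The {\em constants of $h$} are the $C_\alpha$, the $k_\alpha$ and an upper bound for $h$. All derivatives of $h$ tend to $0$ at the boundary of $\{h>0\}$, so $h$ is smooth everywhere. The standard function $\exp(-1/(r^2-|\cdot|^2))$ on a ball of radius $r$ is a bump. So is the product of a bump with a positive smooth function, and the product of a bump in $t$ with a bump in $\bx$.

\begin{proposition}\label{prop}
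Assume {\rm(H)}, let $t_*$ be regular, and let $q$ be positive at some point of $\calC$. Then there is an open interval $J\ni t_*$ with the following property. For every bump $T$ supported in $J\times\mR^d$, every $w$ smooth near $\supp T$, and every $\varepsilon>0$, there is a smooth $v$ with
$$
\calE(w+v)=\calE(w)-T,\qquad \supp v\subset\supp T,\qquad |v|<\varepsilon .
$$
If $q$ is negative at some point of $\calC$, the same holds with $\calE(w)+T$ on the right.
\end{proposition}

\subsection{Earlier work}

Nonuniqueness as such is not new. M\'etivier \cite{Met} showed that Holmgren's theorem fails for analytic nonlinear Cauchy problems; see \cite{Spa} and \cite{LL} for the role of this question in weakly hyperbolic equations and in control theory. Pli\'s \cite{Pli} found a linear elliptic equation with a compactly supported solution, but its coefficients are not analytic. These results produce particular solutions, whereas Theorem~\ref{thm_con} joins any two.

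Flexibility like that of Theorem~\ref{thm_h} is familiar for underdetermined systems \cite{Nas2,Gro}. It is also familiar for solutions of low regularity, such as $C^1$ isometric embeddings \cite{Nas1} and weak solutions of the Euler equations \cite{Sch,DS}. We know of no earlier analytic equation in Cauchy--Kovalevskaya form whose $C^\infty$ solutions have it.

Several ingredients of the proof are borrowed. Cancelling an error by the average of the square of an oscillation, and smoothing between the steps, are ideas of Nash \cite{Nas1,Nas2}. Adjusting the amplitude repeatedly to reach high accuracy goes back to K\"all\'en \cite{Kal}. Our oscillations are sums of Gaussian approximate solutions of the kind used by H\"ormander \cite{Hor} to prove nonsolvability. We organize them by the Weil--Brezin transform \cite{Fol}.

\section{Proof of Proposition~\ref{prop}}

We first describe the mechanism. At a regular time the drift $b(t)$ turns, modulo the range of $A$. As a result, suitable waves of high frequency grow up to a prescribed instant and decay after it. A sum of such pulses, one for each instant of a fine grid, is a theta function, and the average of $q$ over it acts as an input. The decisive point is that all the other terms produced by the nonlinearity can be removed, to every order in the frequency. The remaining error is so small that the next correction, although it oscillates faster, is small in $C^\infty$.

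The last assertion of the proposition follows from the first on replacing $(w,q)$ by $(-w,-q)$. So let $\nu\in\calC$ satisfy $q(\nu)>0$. By (H) its first component is nonzero, and we may take $\nu=(1,\zeta)$ with $A\zeta\cdot\zeta=1$.

As $t_*$ is regular, $\xi\mapsto(b(t_*)\cdot\xi,\,b'(t_*)\cdot\xi)$ maps $\ker A$ onto $\mR^2$. Let $\xi_1,\xi_2\in\ker A$ have images $(1,0)$ and $(0,1)$, and put
$$
\beta(t):=b(t)\cdot\xi_1,\qquad \sigma(t):=-\frac{b(t)\cdot\xi_2}{\beta(t)},\qquad \gamma(t):=-\frac{\beta(t)}{2\sigma'(t)} .
$$
Then $\beta(t_*)=1$ and $\sigma'(t_*)=-1$. Fix a bounded open interval $J\ni t_*$ on whose closure $\beta>0$ and $\sigma'<0$, so that $\gamma>0$. We write $\|\cdot\|_m$ for the $C^m$ norm on $\mR^{1+d}$.

\subsection{Profiles}

A {\em profile} is a real smooth function $F(s,\varphi,\theta)$ on $\mR^3$ that is $2\pi$-periodic in $\varphi$, is a trigonometric polynomial in $\theta$, and satisfies
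\begin{equation}\label{heis}
F(s+1,\varphi,\theta)=F(s,\varphi,\theta+\varphi).
\end{equation}
Profiles are bounded. They form an algebra that is stable under $\partial_s$, $\partial_\theta$ and $Y:=\partial_\varphi-s\partial_\theta$. Let $\langle F\rangle$ be the average of $F$ over $[0,1]\times[0,2\pi]^2$. By \eqref{heis}, $\langle\partial_sF\rangle=\langle\partial_\theta F\rangle=\langle YF\rangle=0$.

For $n\neq0$, the part of $F$ of frequency $n$ in $\theta$ can be written as
\begin{equation}\label{wb}
\sum_{k\in\mZ}f_k(s-k/n)\,e^{i(n\theta+k\varphi)},
\end{equation}
and \eqref{heis} says that $f_k$ depends only on $k$ modulo $n$. The operators $\partial_s$ and $Y$ act on $f_k(r)$ as $d/dr$ and as multiplication by $-inr$. So bounds for all derivatives of \eqref{wb} along $\partial_s$ and $Y$ give bounds for all Schwartz seminorms of the $f_k$. The converse follows by summing over $k$.

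Let $\ell\ge2$ be a parameter and let $\lambda:=\ell^3$. For a profile $V$ depending smoothly on $(t,\bx)$, set
$$
V^\flat(t,\bx):=V\big(t,\bx;\ \lambda\sigma(t),\ \lambda^3\xi_1\cdot\bx,\ \lambda^4\xi_2\cdot\bx+\lambda^2(t+\zeta\cdot\bx)\big).
$$
Put $D:=\lambda^2\nu\,\partial_\theta+\lambda(\sigma',0)\,\partial_s+\nabla$. By the chain rule,
\begin{equation}\label{chain}
\nabla (V^\flat)=(DV)^\flat+\lambda^3(0,\xi_1)\,(YV+\lambda\sigma\,\partial_\theta V)^\flat+\lambda^4(0,\xi_2)\,(\partial_\theta V)^\flat .
\end{equation}
The last two terms lie in $\{0\}\times\ker A$, so they contribute neither to $q$ nor to the second order part of $P$. Their contribution to the drift term is $\lambda^3\beta\,(YV)^\flat$. Since $p(\nu)=0$, we obtain $P(V^\flat)=(\calP V)^\flat$, where
\begin{equation}\label{lift}
\begin{split}
\calP&:=\lambda^3\calL+\lambda^2(\sigma')^2\partial_s^2
+\lambda^2(2\partial_t-2A\zeta\cdot\nabla_{\bx}+b\cdot\zeta)\,\partial_\theta
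+\lambda(2\sigma'\partial_t+\sigma'')\,\partial_s+P,\\
\calL&:=2\sigma'\partial_s\partial_\theta+\beta Y .
\end{split}
\end{equation}

On the functions $f_k$ in \eqref{wb}, $\calL$ acts as $2in\sigma'\,(d/dr+\gamma r)$. The number $\gamma>0$ is the same for positive and negative $n$. The operator $d/dr+\gamma r$ annihilates $e^{-\gamma r^2/2}$, and it has the right inverse
\begin{equation}\label{rinv}
f\longmapsto\int_0^re^{-\gamma(r^2-u^2)/2}f(u)\,du .
\end{equation}
This map and its derivatives in $\gamma$ are continuous on the Schwartz space, locally uniformly in $\gamma>0$. Indeed, rapid decay follows by splitting the integral at $r/2$, and the derivatives in $r$ are then estimated from the differential equation. The kernel of $\calL$ contains the profile
$$
\Theta:=c_0(t)\sum_{k\in\mZ}e^{-\gamma(t)(s-k)^2/2}\cos(\theta+k\varphi),
$$
and we choose the smooth function $c_0>0$ so that
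\begin{equation}\label{norm}
q(\nu)\,\langle(\partial_\theta\Theta)^2\rangle=1 .
\end{equation}

We now define an approximate right inverse $G$ of $\calP$ on profiles of average zero. Such a profile is a sum of three parts, and $G$ acts on them as follows.
\begin{itemize}
\item On the nonzero frequencies in $\theta$, it is the right inverse of $\lambda^3\calL$ given by \eqref{rinv}.
\item On functions of $(s,\varphi)$ with zero average in $\varphi$, it is the inverse of $\lambda^3\calL=\lambda^3\beta\,\partial_\varphi$.
\item On $1$-periodic functions of $s$ with zero average, it is the inverse of $\lambda^2(\sigma')^2\partial_s^2$.
\end{itemize}
The result is again a real profile of average zero.

\subsection{One correction}

Let $h$ be a bump supported in $J\times\mR^d$. Let $V$ be a profile depending smoothly on $(t,\bx)\in\{h>0\}$, and let $\rho$ be a positive function on this set. We write $V\in\calO(\rho)$ if the degree of $V$ in $\theta$ is bounded independently of $\ell$, and
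$$
|\partial_{t,\bx}^\alpha Z_1\cdots Z_rV|\le C\rho\,\ell^{|\alpha|}(2+|\log h|)^k
\qquad\text{for all }\alpha,\ r\text{ and }Z_i\in\{\partial_s,\partial_\theta,Y\}.
$$
Here $C$ and $k$ may depend on $\alpha$ and $r$, but not on $\ell$. Functions of $(t,\bx)$ alone are included as a special case. We have $\calO(\rho)\calO(\rho')\subset\calO(\rho\rho')$ and $h^{\pm1}\in\calO(h^{\pm1})$.

If $H\in\calO(\rho)$ and $\langle H\rangle=0$, then
\begin{equation}\label{G}
GH\in\calO(\rho/\lambda^2),\qquad DGH\in\calO(\rho/\lambda),\qquad \calP GH-H\in\calO(\rho\ell/\lambda).
\end{equation}
Indeed, on the first two parts $G$ gains a factor $\lambda^{-3}$, while $D$ costs at most $\lambda^2$ and $\calP-\lambda^3\calL$ at most $\lambda^2\ell$. On the third part $G$ gains only $\lambda^{-2}$, but $\partial_\theta$ and $Y$ vanish there. So $D$ costs $\lambda$, and $\calP-\lambda^2(\sigma')^2\partial_s^2$ costs $\lambda\ell$. Similarly, since $\calL\Theta=0$, a function $c(t,\bx)\in\calO(\rho)$ satisfies
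\begin{equation}\label{K}
\lambda^{-2}D(c\Theta)-c\,\nu\,\partial_\theta\Theta\in\calO(\rho/\lambda),\qquad \lambda^{-2}\calP(c\Theta)\in\calO(\rho\ell).
\end{equation}

\begin{lemma}\label{step}
Let $a\in\calO(\ell)$ and $f\in\calO(h^2/\ell)$ be smooth functions of $(t,\bx)$ with values in $\mR^{1+d}$ and $\mR$ respectively, with $f=0$ outside $\{h>0\}$. Then there is a smooth $v$, vanishing outside $\{h>0\}$, such that for all $m\ge0$
$$
\|v\|_m\le C_m\ell^{12m-3}\|h\|_0^{1/2},\qquad
\|Pv-2q(a,\nabla v)-q(\nabla v)+h^2+f\|_0\le C_m\ell^{-m}.
$$
The $C_m$ are independent of $\ell$. They depend on $h,a,f$ only through the constants of $h$ and the constants implicit in the two hypotheses.
\end{lemma}

\begin{proof}
Call $(c,H)$ {\em admissible} if $c=c(t,\bx)\in\calO(h/\ell)$, $H\in\calO(\ell^2h)$ and $\langle H\rangle=0$. For such a pair put
$$
V:=\lambda^{-2}(h+c)\Theta+GH,\qquad \calR:=\calP V-2q(a,DV)-q(DV)+h^2+f .
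$$
By \eqref{G}, \eqref{K} and $\lambda=\ell^3$, we have $V\in\calO(h/\ell^4)$ and
$$
DV=V_1+V_2,\qquad V_1:=(h+c)\,\nu\,\partial_\theta\Theta\in\calO(h),\qquad V_2\in\calO(h/\ell).
$$
Since $\langle V\rangle=0$, also $\langle\calP V\rangle=0$ and $\langle DV\rangle=0$. Hence \eqref{norm} gives
$$
\langle\calR\rangle=f-2hc-c^2-Q,\qquad Q:=\langle2q(V_1,V_2)+q(V_2)\rangle\in\calO(h^2/\ell).
$$
Define a new pair by $c^+:=c+\langle\calR\rangle/(2h)$ and $H^+:=H-\calR+\langle\calR\rangle$. Explicitly,
$$
c^+=\frac{f-c^2-Q}{2h},\qquad H^+=\langle N\rangle-N,
$$
where
$$
N:=(\calP GH-H)+\lambda^{-2}\calP\big((h+c)\Theta\big)-2q(a,DV)-q(DV)\in\calO(\ell h).
$$
So $(c^+,H^+)$ is admissible.

Let $\Delta$ denote differences of the quantities belonging to two admissible pairs. Suppose that, for some integer $j\ge0$,
\begin{equation}\label{diff}
\Delta c\in\calO(\ell^{-j}h),\qquad \Delta H\in\calO(\ell^{2-j}h).
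\end{equation}
Then \eqref{G} and \eqref{K} give $\Delta V_1\in\calO(\ell^{-j}h)$ and $\Delta V_2\in\calO(\ell^{-j-1}h)$. It follows that $\Delta Q$ and $\Delta(c^2)$ lie in $\calO(\ell^{-j-1}h^2)$, and that $\Delta N\in\calO(\ell^{1-j}h)$. Thus the new pairs satisfy \eqref{diff} with $j+1$ in place of $j$.

Iterate, starting from $(0,0)$. By induction, the iterates with numbers $j$ and $j+1$ satisfy \eqref{diff}. At the $j$th iterate we therefore have
$$
\calR=2h(c^+-c)-(H^+-H)\in\calO(\ell^{2-j}h).
$$
Let $v^{(j)}:=V^\flat$ for this iterate. By \eqref{chain}, each derivative costs at most a factor $\lambda^4=\ell^{12}$. Also $h(2+|\log h|)^k\le Ch^{1/2}$. So $v^{(j)}$ extends smoothly by zero, and
$$
\|v^{(j)}\|_m\le C_{j,m}\ell^{12m-4}\|h\|_0^{1/2},\qquad \|\calR^\flat\|_0\le C_{j,0}\,\ell^{2-j}.
$$
By \eqref{chain} and \eqref{lift}, $\calR^\flat$ is the expression to be estimated in the lemma.

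We may assume that $C_{j,m}$ increases in both indices. Let $j(\ell)$ be the largest $j\le\ell$ with $C_{j,j}\le\ell$, or $0$ if there is none, and take $v:=v^{(j(\ell))}$. Given $m$, we have $j(\ell)\ge m+3$ for large $\ell$, and then both estimates hold with constant $1$. For the remaining $\ell$, both $\ell$ and $j(\ell)$ are bounded, so it suffices to enlarge $C_m$.
\end{proof}

\subsection{Splitting the bump}

Lemma~\ref{step} removes an error $f$ only together with a much larger positive term $h^2$. We therefore spend $T$ in instalments. We may assume $T\ne0$. Write $T=Me^{-\Psi}$, where $M:=\max T$ and $0\le\Psi\le\infty$.

\begin{lemma}\label{split}
Let $L_0=0$ and $L_{n+1}\ge L_n+2$. Then $T=\sum_{n\ge0}h_n^2$, where $h_n$ is a bump with $\{h_n>0\}=\{\Psi<L_{n+1}\}$, and
$$
h_n^2\le Me^{2-L_n}\ \text{ everywhere},\qquad h_n^2\ge\tfrac12Me^{-2L_n-2}\ \text{ on }\{\Psi\le L_n+1\}.
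$$
The constants of $h_n$ can be chosen independently of $n$ and of the sequence $(L_n)$.
\end{lemma}

\begin{proof}
For $0\le r<L_{n+1}$ let $y_n(r):=1/(L_{n+1}-r)$ and $\mu_n(r):=e^{-L_n-y_n(r)}$. For larger $r$ let $\mu_n(r):=0$. Put $\mu:=\sum_n\mu_n$. Then $\mu\le2$. Choosing $n$ with $L_n-1\le r<L_{n+1}-1$ shows that $\mu(r)\ge e^{-r-2}$. Define
$$
h_n^2:=T\,\mu_n(\Psi)/\mu(\Psi)
$$
on $\{T>0\}$, and $h_n:=0$ elsewhere. The decomposition and the two inequalities follow at once.

Next, $|\mu_n^{(k)}|\le C_k(1+y_n)^{2k}\mu_n$. If $y_n\le2r+4$, this is at most $C_k'(2+r)^{2k}\mu_n$. Otherwise it is at most $C_k'e^{-L_n-y_n/2}\le C_k'e^{-L_n}\mu$. Summing, we get $|\mu^{(k)}|\le C_k''(2+r)^{2k}\mu$. Since $T$ is a bump, every derivative of positive order of
$$
\log h_n^2=\log M-\Psi-L_n-y_n(\Psi)-\log\mu(\Psi)
$$
is bounded by a fixed polynomial in $\Psi$ and $y_n(\Psi)$. Both quantities are at most $C+2|\log h_n|$, because $h_n^2\le Me^{-\Psi}$ and $h_n^2\le Me^{2-y_n(\Psi)}$.
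\end{proof}

\subsection{The iteration}

\begin{proof}[Proof of Proposition~\ref{prop}]
Only the values of $w$ near $\supp T$ matter, so we may assume that $w\in C_c^\infty(\mR^{1+d})$. Fix a real Schwartz function $\kappa$ whose Fourier transform is $1$ near the origin, and let $S_\ell$ be convolution with $\ell^{1+d}\kappa(\ell\,\cdot)$. Then
\begin{equation}\label{smooth}
\|S_\ell u\|_m\le C_m\ell^m\|u\|_0,\qquad \|u-S_\ell u\|_0\le C_m\ell^{-m}\|u\|_m .
\end{equation}
Fix a smooth $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty]$.

Let $\ell_0\ge8$ and $\ell_{n+1}:=\ell_n^{24}$, and let $(L_n)$ and $h_n$ be as in Lemma~\ref{split}. We choose $\ell_0$ and $(L_n)$ at the end. {\em All constants below are independent of these choices and of $n$.} We construct functions $v_n$ vanishing outside $\{h_n>0\}$, and we put
$$
w_n:=w+\sum_{i<n}v_i,\qquad R_n:=\calE(w_n)-\calE(w)+\sum_{i<n}h_i^2 .
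$$
Thus $R_0=0$, and $R_n$ vanishes outside $\{\Psi\le L_n\}$.

Suppose that $v_0,\dots,v_{n-1}$ have been constructed, and that
\begin{equation}\label{ind}
\|\nabla w_n\|_0\le\ell_n,\qquad \|R_n\|_0\le e^{-2L_n}/\ell_n .
\end{equation}
Take
$$
\ell:=\ell_n,\qquad h:=h_n,\qquad a:=S_\ell\nabla w_n,\qquad f:=\chi(\Psi-L_n)\,S_\ell R_n .
$$
The derivatives of $\chi(\Psi-L_n)$ are bounded by fixed polynomials in $\Psi$, and $\Psi\le C+2|\log h_n|$. So \eqref{smooth}, \eqref{ind} and the lower bound in Lemma~\ref{split} give $a\in\calO(\ell)$ and $f\in\calO(h^2/\ell)$, with uniform constants. Let $v_n$ be the function provided by Lemma~\ref{step}. Then
\begin{equation}\label{vn}
\|v_n\|_m\le C_m\ell_n^{12m-3}e^{-L_n/4}.
\end{equation}
Summing these bounds gives $\|w_i\|_m\le C_m\ell_i^{m/2}$ for $i\le n+1$. Since $\|h_i^2\|_m\le C_me^{-L_i/2}$, it follows that $\|R_n\|_m\le C_m\ell_n^{1+m/2}$. Now
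\begin{align*}
R_{n+1}={}&\chi(\Psi-L_n)(R_n-S_\ell R_n)-2q(\nabla w_n-a,\nabla v_n)\\
&+\big(Pv_n-2q(a,\nabla v_n)-q(\nabla v_n)+h_n^2+f\big).
\end{align*}
By \eqref{smooth}, \eqref{vn} and Lemma~\ref{step}, for every $m$ we have
$$
\|R_{n+1}\|_0\le C_m\big(\ell_n^{1-m/2}+\ell_n^{(1-m)/2}\ell_n^{9}+\ell_n^{-m}\big)\le 3C_m\ell_n^{10-m/2}.
$$
So $\|R_{n+1}\|_0\le\eta(\ell_n)$, where $\eta(\ell):=\inf_m3C_m\ell^{10-m/2}$. The function $\eta$ decays faster than every power of $\ell$, and it does not depend on $\ell_0$ or $(L_n)$.

We can now make the choices. For $\ell_0$ large there are numbers $1\le K_0\le K_1\le\cdots$ tending to infinity with $\eta(\ell_n)\le\ell_n^{-24-2K_n}$. Put $L_{n+1}:=K_n\log\ell_n$. Then $L_{n+1}\ge L_n+2$, and $\eta(\ell_n)\le e^{-2L_{n+1}}/\ell_{n+1}$. This gives the second inequality in \eqref{ind} for $n+1$. The first follows from $\|w_{n+1}\|_1\le C_1\ell_{n+1}^{1/2}$ when $\ell_0$ is large. Both inequalities hold for $n=0$ when $\ell_0$ is large, so the construction continues indefinitely.

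For $n\ge1$ we have $e^{-L_n/4}=\ell_n^{-K_{n-1}/96}$. Since $K_n\to\infty$, \eqref{vn} shows that $v:=\sum_nv_n$ converges in every $C^m$. Its support lies in $\supp T$, and $\|v\|_0\le C\ell_0^{-3}<\varepsilon$ for large $\ell_0$. Finally $R_n\to0$, which means that $\calE(w+v)=\calE(w)-T$.
\end{proof}

\section{Proof of Theorem~\ref{thm_aut}}

There are two obstructions to flexibility, one for each algebraic condition. The first comes from a classical substitution. For $c\in\mR$ let $F_c(u):=\int_0^ue^{-cr}\,dr$. Every solution of \eqref{eq} satisfies
\begin{equation}\label{hopf}
P\big(F_c(w)\big)=e^{-cw}\,(q-cp)(\nabla w).
\end{equation}
We combine this with a form of Finsler's lemma \cite{Fin}.

\begin{lemma}\label{finsler}
If $q$ does not take both signs on $\calC$, then $q-cp$ is semidefinite for some $c\in\mR$. If $q$ vanishes on $\calC$, then $q=cp$ for some $c\in\mR$.
\end{lemma}

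\begin{proof}
If $A=0$, then $q=cp$ by (H). Otherwise $p$ takes both signs. Say $q\ge0$ on $\calC$, and let $p(\nu_1)=1$ and $p(\nu_2)=-1$. The polynomial $r\mapsto p(r\nu_1+\nu_2)$ has real roots with $r_1r_2=-1$. Adding the two inequalities $q(r_i\nu_1+\nu_2)/|r_i|\ge0$ gives $q(\nu_1)+q(\nu_2)\ge0$. So there is a $c$ with $-q(\nu_2)\le c\le q(\nu_1)$ for all such $\nu_1,\nu_2$, and then $q\ge cp$. If $q$ vanishes on $\calC$, we get $cp\le q\le c'p$, which forces $c=c'$.
\end{proof}

The second obstruction is a Carleman estimate, obtained by factorization in the manner of Calder\'on \cite{Cal}.

\begin{lemma}\label{carleman}
Suppose that no time is regular, and that $\rank[A\;\,b(t)]$ is constant on the open interval $I$. If $t_0\in I$ and $w_1,w_2\in\fB(I)$ agree for $t<t_0$, then $w_1=w_2$.
\end{lemma}

\begin{proof}
By connectedness, it suffices to show that $v:=w_1-w_2$ vanishes a little beyond $t_0$. We work on a compact interval $[t_0,t_1]\subset I$.

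The vector $b'(t)$ lies in the range of $[A\;\,b(t)]$. If this matrix has rank equal to $\rank A$, that is because $b$ stays in the range of $A$. Otherwise it is because $t$ is not regular. As the rank is constant, $b'(t)$ has a preimage depending continuously on $t$. Hence
\begin{equation}\label{bprime}
|b'(t)\cdot\xi|\le C\big(|b(t)\cdot\xi|+(A\xi\cdot\xi)^{1/2}\big)\qquad(\xi\in\mR^d).
\end{equation}
Let $\omega_\xi(t)$ be a smooth square root of $-(1+A\xi\cdot\xi+i\,b(t)\cdot\xi)$. Then $|\omega_\xi|^2\ge1+A\xi\cdot\xi$ and $|b\cdot\xi|\le2|\omega_\xi||\operatorname{Re}\omega_\xi|$. So \eqref{bprime} gives, uniformly in $\xi$,
\begin{equation}\label{omega}
|\omega_\xi'|=\frac{|b'\cdot\xi|}{2|\omega_\xi|}\le C_0(1+|\operatorname{Re}\omega_\xi|).
\end{equation}

Expand $v=\sum_\xi v_\xi(t)e^{i\xi\cdot\bx}$ in a Fourier series on $\mT$, and put
$$
y_\xi^\pm:=v_\xi'\pm\omega_\xi v_\xi,\qquad E(t):=\sum_{\xi,\pm}|y_\xi^\pm(t)|^2 .
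$$
Then $(y_\xi^\pm)'\mp\omega_\xi y_\xi^\pm=(Pv+v)_\xi\pm\omega_\xi'v_\xi$. We have $Pv=q(\nabla w_1+\nabla w_2,\nabla v)$, so (H) gives $|Pv|^2\le C(v_t^2+A\nabla_{\bx}v\cdot\nabla_{\bx}v)$. By Parseval's identity and \eqref{omega},
\begin{equation}\label{rhs}
\sum_{\xi,\pm}|(y_\xi^\pm)'\mp\omega_\xi y_\xi^\pm|^2\le CE .
\end{equation}

Shrink the interval so that $C_0(t_1-t_0)\le1/2$. Put $\phi:=K(t_1-t)^2/2$ and $k:=\phi'\pm\operatorname{Re}\omega_\xi$. By \eqref{omega},
$$
k'+k^2\ge K/2-C_0(1+|k|)+k^2\ge K/3
$$
for large $K$, uniformly in $\xi$. Let $y$ vanish at $t_0$ and $t_1$, and put $u:=e^\phi y$. Expanding the square and integrating by parts, we find
$$
\int_{t_0}^{t_1} e^{2\phi}|y'\mp\omega_\xi y|^2=\int_{t_0}^{t_1}\big|(u'\mp i(\operatorname{Im}\omega_\xi)u)-ku\big|^2\ge\int_{t_0}^{t_1}(k^2+k')|u|^2\ge\frac K3\int_{t_0}^{t_1}e^{2\phi}|y|^2 .
$$
Take $t_2\in(t_0,t_1)$ and a smooth $\psi$ with $\psi=1$ on $[t_0,t_2]$ and $\psi(t_1)=0$. Apply the last inequality to $y=\psi y_\xi^\pm$, sum, and use \eqref{rhs}. This gives
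$$
(K/3-C)\int_{t_0}^{t_1} e^{2\phi}\psi^2E\le C\int_{t_2}^{t_1}e^{2\phi}E .
$$
Since $\phi$ decreases, dividing by $e^{2\phi(t_2)}$ and letting $K\to\infty$ shows that $E=0$ on $[t_0,t_2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_aut}]
{\bf (1) $\Rightarrow$ (2)}: Suppose that (2) fails. Then some $t_*$ is regular. After replacing $(w,q)$ by $(-w,-q)$ if necessary, $q$ is positive somewhere on $\calC$. Let $J$ be as in Proposition~\ref{prop}, and let $T_0(t)\not\equiv0$ be a bump supported in $[t_0,t_1]\subset J$. If $T_0$ is small enough, the ordinary differential equation
$$
\calE(w_0)=w_0''-q(1,\mathbf{0})\,(w_0')^2=T_0
$$
has a solution $w_0(t)$ on $I:=(-\infty,t_1+1)$ that vanishes for $t\le t_0$. Read as a linear equation for $w_0'$, it shows that $w_0'>0$ for $t\ge t_1$.

Write $1=\sum_i\chi_i(\bx)$ as a finite sum of bumps supported in coordinate balls of $\mT$. Apply Proposition~\ref{prop} successively to the bumps $T_0\chi_i$. We obtain $w\in\fB(I)$ that equals $w_0$ for $t\notin[t_0,t_1]$. It agrees with the zero solution for $t<t_0$, but it is not zero.

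\medskip

\noindent{\bf (2) $\Rightarrow$ (1)}: If no time is regular, apply Lemma~\ref{carleman}. If $q$ vanishes on $\calC$, then $q=cp$ by Lemma~\ref{finsler}, and \eqref{hopf} gives $P(F_c(w))=0$. As in \cite{Sas}, each Fourier coefficient of $F_c(w)$ now solves a linear ordinary differential equation, and so is determined by its past. Since $F_c$ is injective, the same is true of $w$.
\end{proof}

\begin{example}\label{ex}
Let $d=3$ and $\bx=(x,y,z)$, and consider
\begin{equation}\label{model}
w_{tt}-w_{zz}+w_x+t\,w_y=c_1w_t^2+c_2w_tw_z+c_3w_z^2 .
\end{equation}
Here $A=\operatorname{diag}(0,0,1)$ and $b(t)=(1,t,0)$. So $\rank[A\;\,b(t)]=2$, and every time is regular. On $\calC$ the form $q$ takes the values $(c_1+c_3\pm c_2)\tau^2$. Hence, for any lattice, the behaviour is autonomous if and only if $c_2=c_1+c_3=0$.
\hfill$\Diamond$
\end{example}

\section{Proofs of Theorems~\ref{thm_h} and \ref{thm_con}}

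\begin{proof}[Proof of Theorem~\ref{thm_h}]
Cover the support of $f:=\calE(w_0)-g$ by coordinate balls $B_1,B_2,\dots$ that have compact closures in $U$ and form a locally finite family in $\Omega$. Take them so small that both parts of Proposition~\ref{prop} apply to bumps supported in $\overline{B_i}$. Write $f=\sum_if_i$ with $f_i\in C_c^\infty(B_i)$.

Let $T_i$ be a multiple of the standard bump of $B_i$ so large that $|f_i|\le T_i/2$. Then $T_i+f_i=T_i(1+f_i/T_i)$ is also a bump. Given $w_{i-1}$, use the first part of the proposition to subtract $T_i+f_i$ from $\calE(w_{i-1})$, and then the second part to add $T_i$. This yields $w_i$ with
$$
\calE(w_i)=\calE(w_{i-1})-f_i,\qquad \supp(w_i-w_{i-1})\subset\overline{B_i},\qquad |w_i-w_{i-1}|<2^{-i-1}\varepsilon .
$$
On each compact subset of $\Omega$ the sequence $(w_i)$ is eventually constant. Its limit is the required $w$.
\end{proof}

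\begin{proof}[Proof of Theorem~\ref{thm_con}]
{\bf (1) $\Rightarrow$ (2)}: Constants solve \eqref{eq}. So for any $t_0<t_1$ there is $w\in\fB(\mR)$ equal to $0$ for $t\le t_0$ and to $1$ for $t\ge t_1$.

Suppose that $q$ does not take both signs on $\calC$, and let $c$ be as in Lemma~\ref{finsler}. By \eqref{hopf}, the function $m(t):=\int_{\mT}F_c(w)\,d\bx$ satisfies
$$
m''=\int_{\mT}e^{-cw}(q-cp)(\nabla w)\,d\bx .
$$
Thus $m'$ is monotone. It vanishes outside $[t_0,t_1]$, so $m$ is constant. This contradicts $F_c(0)\ne F_c(1)$.

Suppose next that no time is regular. Choose $[t_0,t_1]$ inside an open interval on which $\rank[A\;\,b(t)]$ takes its maximal value. By Lemma~\ref{carleman}, $w$ vanishes on that interval, which is again a contradiction.

\medskip

\noindent{\bf (2) $\Rightarrow$ (1)}: Let $w_1,w_2\in\fB(I)$, and let $t_0<t_1$ lie in $I$. As $b$ is analytic and some time is regular, the times that are not regular are isolated. So $(t_0,t_1)$ contains an open interval $I'$ of regular times. Let $\psi(t)$ be smooth, equal to $0$ on the left of $I'$ and to $1$ on its right, with $\supp\psi'\subset I'$. Put $w_0:=(1-\psi)w_1+\psi w_2$. Then $\supp\calE(w_0)\subset I'\times\mT$. Theorem~\ref{thm_h}, with $\Omega=I\times\mT$, $U=I'\times\mT$ and $g=0$, gives the required element of $\fB(I)$.
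\end{proof}

\begin{example}
The behaviour of \eqref{model} is controllable if and only if $|c_2|>|c_1+c_3|$. So the right hand side $w_t^2-w_z^2$ gives an autonomous behaviour, $w_tw_z$ gives a controllable one, and $w_t^2$ gives one that is neither.

For the right hand side $w_tw_z$, Theorem~\ref{thm_h} applies on every open $\Omega\subset\mR^4$. Taking $w_0\in C_c^\infty(\Omega)$ and $U$ relatively compact shows that the solutions in $C_c^\infty(\Omega)$ are uniformly dense in $C_c(\Omega)$. Also, given two solutions and two disjoint closed sets, some solution agrees with the first on one set and with the second on the other. This is controllability in the sense of Pillai and Shankar \cite{PS}.

One can trade spatial invariance for time invariance. Take $b(t)=(\cos t,\sin t,0)$, for which every time is again regular. Apply Theorem~\ref{thm_h} with $t,x,y$ taken modulo $2\pi$. Exchanging $t$ and $z$, and changing the signs of $w,x,y$, shows that the smooth behaviour of
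$$
w_{tt}-w_{zz}+(\cos z)\,w_x+(\sin z)\,w_y=w_tw_z
$$
on $\mR\times(\mR/2\pi\mZ)^3$ is controllable.
\hfill$\Diamond$
\end{example}

\begin{remark}
In \cite{Sas} the transition starts at $t=0$, and its duration may depend on the two trajectories. Definition~\ref{def_con} asks for more. If $\rank[A\;\,b(t)]$ is constant, the two notions coincide for \eqref{eq}: when (2) of Theorem~\ref{thm_con} fails, the proof shows that $0$ cannot be joined to $1$ over any interval.

We leave three questions open. The first is whether, in the absence of regular times, trajectories can be joined across an instant at which $\rank[A\;\,b(t)]$ drops. The second is what replaces Theorem~\ref{thm_con} for indefinite $A$, where the proof of Lemma~\ref{carleman} breaks down. The third is in which Gevrey classes Theorem~\ref{thm_h} remains true.
\end{remark}

\end{document}
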